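# Sample and Regret Guarantees for Learning the Schedules of Arbitrary Noisy Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The temperatures, step sizes and noise levels of randomized algorithms are scheduled over thousands of steps, and the schedules are tuned on a limited number of problem instances. We determine how many instances are needed. The only structural assumption is that each step depends on its $k$ hyperparameters in a locally Lipschitz way in $\chi^2$-distance. For every bounded class $\Theta$ of length-$m$ schedules, the worst-case sample complexity and the adversarial regret are governed by $\inf_r\{r^2+\log N(\Theta,r)\}$, where $N$ is the Euclidean covering number. The bounds match up to a factor $k+\log m$, which cannot be removed. For schedules of total variation $V$ they match up to constants: the sample complexity has order $k(mV^2)^{1/3}/\varepsilon^2$. The results cover softmax decoding, noisy gradient descent on non-convex objectives, and Langevin training of InfoNCE. The main tool is a short random sketch of a schedule, from which the expected loss of every such algorithm can be estimated without bias and with a variance that does not grow with $m$.

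## 1 Introduction

Many learning and sampling procedures repeat a random step under the control of a time-varying parameter. A softmax sampler with scores $s_1,\dots,s_K$ selects candidate $j$ at step $t$ with probability

$$p_{\beta_t}(j)=\frac{\exp(\beta_t s_j)}{\sum_{l}\exp(\beta_t s_l)}. \tag{1}$$

Annealed Langevin training of a contrastive loss $\mathcal L$ updates the embeddings by

$$Z_t=\Pi\Big[Z_{t-1}-h\nabla\mathcal L(Z_{t-1},\beta_t)+\sqrt{2h/\beta_t}\,\xi_t\Big], \tag{2}$$

where $\Pi$ is a projection and $\xi_t$ is standard Gaussian. In practice the schedule $(\beta_t)$ is chosen by its performance on sample prompts or tasks. A schedule has as many coordinates as the run has steps, so this choice can overfit.

Data-driven algorithm design [11, 1] treats such tuning as a learning problem. Its bounds typically use the algebraic structure of a particular algorithm and grow at least linearly in the number of tuned parameters. This is also true of recent bounds for gradient descent with Langevin updates [10]. The closest earlier work is by Blum, Dan and Seddighin [4]. For monotone cooling schedules of the Metropolis rule they obtain the sublinear upper bound $\tilde O(\sqrt m)$ by discretizing the temperature, together with a lower bound $\tilde\Omega(m^{1/3})$.

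These results leave the general question open: given an arbitrary class of schedules for an arbitrary noisy algorithm, what determines the number of instances required? The Metropolis rule is a special case, because on every instance the temperature acts through the same random threshold. In (2), the parameter also changes the drift, in a way that depends on the instance and on the current state.

The example (2) follows Chaudhry's treatment of InfoNCE [6]. There the softmax is read as a Gibbs law, its schedule as the control of a noisy annealing process, and its curvature as a variance. That paper uses this view to study convergence. We study generalization: a schedule seen only through thermal noise can reveal little about itself. None of the convergence theorems of [6] is used.

We prove that a single random sketch of the schedule serves all noisy algorithms at once (Theorem 2). From it we derive upper and lower bounds on sample complexity and regret for every schedule class (Theorem 3). For schedules of bounded variation, which may reheat and may control several hyperparameters together, we obtain the exact order (Theorem 4). We then specialize to (1), (2) and noisy gradient descent. The gap left in [4] closes as one special case.

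## 2 Theoretical Framework

### 2.1 Runs, Losses and Schedules

Let $\mathcal A\subset\mathbb R^k$ be a set of hyperparameter values and $\Theta\subset\mathcal A^m$ a nonempty bounded class of schedules. An *instance* $I$ consists of transition kernels $Q_1,\dots,Q_m$ and a loss $g$ with values in $[0,1]$. Under the schedule $\theta$, the run and its expected loss are

$$X_t\sim Q_t(\cdot\mid X_{<t},\theta_t),\qquad F_I(\theta)=\mathbb E\,g(X_1,\dots,X_m).$$

In the statistical setting, the learner receives $n$ independent instances from an unknown law. Write $L(\theta)=\mathbb E_IF_I(\theta)$, and $L_n(\theta)$ for the sample average. The *sample complexity* $n(\Theta,\varepsilon,\delta)$ is the least $n$ for which some learner, under every law, returns $\hat\theta$ with $L(\hat\theta)\le\inf_\Theta L+\varepsilon$ with probability at least $1-\delta$.

In the online setting, the learner announces a distribution $\mu_i$ on $\Theta$, and an adversary then reveals $I_i$. We write $\mathrm{Reg}_n(\Theta)$ for the minimax value of

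$$\sum_{i\le n}\mathbb E_{\theta\sim\mu_i}F_{I_i}(\theta)-\inf_{\theta\in\Theta}\sum_{i\le n}F_{I_i}(\theta).$$

Throughout, $c$ and $C$ are positive absolute constants, and $\asymp$ hides only such constants.

### 2.2 Key Assumptions and the Free Energy of a Schedule Class

Both complexities are worst cases over instances satisfying two assumptions, which Appendix A states formally.

**A.1 (Sequential Runs):** The state spaces are arbitrary. The kernels and the loss may depend on the whole history.

**A.2 (Stable Steps):** At each step and history, the kernels $Q_a$ and $Q_b$ for two hyperparameter values satisfy $\chi^2(Q_b\|Q_a)\le|a-b|^2$ whenever $|a-b|\le1$.

Let $N(\Theta,r)$ be the least number of balls of radius $r$, centered in $\Theta$, that cover $\Theta$ in the norm $\|\theta\|^2=\sum_t|\theta_t|^2$. The *free energy* of the class is

$$\mathsf C(\Theta)=\inf_{r\ge1}\big\{r^2+\log N(\Theta,r)\big\}. \tag{3}$$

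The same trade-off appears in the work of Yang and Barron [16] on estimation within a single statistical model. Here each instance observes $\theta$ through a model of its own.

## 3 Main Learning Guarantees

We first show that learning reduces to sketching. We then construct the sketch and give matching lower bounds.

### 3.1 A Universal Sketch

A *sketch of cost $\Gamma$* for a finite set of schedules consists of a prior $\pi$ on a finite set of messages and, for each schedule $\theta$, a law $\nu_\theta$ with $\mathrm{KL}(\nu_\theta\|\pi)\le\Gamma$. Neither may depend on the instance. Every instance $I$ must have a real function $f_I$ on the messages, measurable in $I$, such that

$$\mathbb E_{\nu_\theta}f_I=F_I(\theta),\qquad \mathbb E_{\nu_\theta}f_I^2\le F_I(\theta)\qquad\text{for all }\theta. \tag{4}$$

We say that $\Theta$ has *sketch cost at most $\Gamma$* if each of its finite subsets has such a sketch.

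**Proposition 1 (Sketching Implies Learning).** *Suppose $\Theta$ has sketch cost at most $\Gamma$. Fix $\lambda>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\theta\in\Theta$ satisfies*

$$|L_n(\theta)-L(\theta)|\le\frac\lambda2\big(L_n(\theta)+L(\theta)\big)+\frac{\Gamma+\log(2/\delta)}{\lambda n}. \tag{5}$$

*Consequently $n(\Theta,\varepsilon,\delta)\le C(\Gamma+\log(2/\delta))/\varepsilon^2$ for $\varepsilon\le1$. Moreover, $\mathrm{Reg}_n(\Theta)\le2\sqrt{n\Gamma}+1$.*

With $\lambda=1$, inequality (5) also gives the fast rate $L\le3L_n+2(\Gamma+\log(2/\delta))/n$. The proof is PAC-Bayesian [12]. The use of unbiased perturbations with only second moments follows Catoni and Giulini [5].

**Theorem 2 (Universal Sketch).** *Under Assumptions A.1–A.2:*

*(i) For each $r\ge1$, the sketch cost of $\Theta$ is at most $\log N(\Theta,r)+C(k+\log 2m)\,r^2$.*

*(ii) Suppose $\Theta$ is covered by $M$ boxes $\{\theta:|\theta_t-\bar\theta_t|\le\eta_t\ \forall t\}$, each with $\bar\theta\in\mathcal A^m$, $0<\eta_t\le1/4$ and $\sum_t\eta_t^2\le r^2$. Then its sketch cost is at most $\log M+63kr^2$.*

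The sketch names a nearby center $\bar\theta$. It then says something about coordinate $t$ only with probability of order $\eta_t^2$. The decoder compensates with large signed weights, and $f_I$ is a multilinear expression in the weights of all $m$ steps.

A product of $m$ such weights would ordinarily have exponentially large variance. The central observation is that the variance added by sketching a step is at most the variance removed by averaging over that step's own noise. The second moment therefore never grows.

The subsampling is in the spirit of Maurey's empirical method [14]. The choice of a random precision level is the debiasing device of McLeish [13] and Rhee and Glynn [15].

### 3.2 Arbitrary Schedule Classes

**Theorem 3 (Characterization).** *Let $\varepsilon\le1/32$, $\delta\le1/16$ and $\mathsf C=\mathsf C(\Theta)\ge100$. Then*

$$c\,\frac{\mathsf C+\log(1/\delta)}{\varepsilon^2}\le n(\Theta,\varepsilon,\delta)\le C\,\frac{(k+\log2m)\,\mathsf C+\log(1/\delta)}{\varepsilon^2}.$$

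*For $n\ge\mathsf C$,*

$$c\sqrt{n\,\mathsf C}\le\mathrm{Reg}_n(\Theta)\le C\sqrt{n(k+\log2m)\,\mathsf C}.$$

*The upper bounds hold without the conditions $\mathsf C\ge100$ and $n\ge\mathsf C$.*

The lower bound comes from the algorithm that merely observes $\theta_t$ in Gaussian noise. Adaptivity, high-dimensional states and non-convexity can thus make tuning harder by at most the factor $k+\log 2m$.

### 3.3 Exact Rates under Bounded Variation

Let $\Theta_V=\{\theta\in\mathcal A^m:|\theta_1|+\sum_t|\theta_{t+1}-\theta_t|\le V\}$. This class includes warm-up, cyclic and restart schedules as well as monotone ones.

**Theorem 4 (Bounded Variation).** *Let $\mathcal A=\mathbb R^k$, $m\ge1000$, $1\le V\le m$, $\varepsilon\le1/32$ and $\delta\le1/16$. Then*

$$n(\Theta_V,\varepsilon,\delta)\asymp\frac{k(mV^2)^{1/3}+\log(1/\delta)}{\varepsilon^2},\qquad \mathrm{Reg}_n(\Theta_V)\asymp\sqrt{nk}\,(mV^2)^{1/6},$$

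*the latter for $n\ge k(mV^2)^{1/3}$. For any $\mathcal A$, any $m$ and any $V\ge1$, the sketch cost of $\Theta_V$ is at most $Ck(\max\{m,V\}V^2)^{1/3}$.*

## 4 Connection to Concrete Algorithms

Assumption A.2 fixes the units in which a hyperparameter is measured. The next proposition gives these units for four algorithms.

**Proposition 5 (Stable Algorithms).** *Assumption A.2 holds for each of the following.*

*(a) The softmax step (1), with arbitrary history-dependent real scores, in the coordinate $a=6(\log K+2)\log\beta$.*

*(b) The noisy gradient step $z'=z-\gamma v+\sigma\xi$, where $v$ is any stochastic gradient with $|v|\le G$, in the coordinate $a=\sqrt2\,G\gamma/\sigma$.*

*(c) The InfoNCE step (2) in $\mathbb R^p$, with $K$ candidates per anchor, $\beta\le R$ and similarity gradients bounded by $G$, in the coordinate $a=C\big(\sqrt p+G\sqrt h\,R^{3/2}\log(eK)\big)\log\beta$.*

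*(d) The Metropolis step, with arbitrary energies and proposals, in the coordinate $a=8\log\beta$.*

Parts (a) and (c) rest on the identity between curvature and variance used in [6]. For softmax sampling, the resulting bound is attained within the family itself.

**Corollary 6 (Softmax Temperature Schedules).** *Let $K\ge2$, $R\ge e$, $m\ge C$ and $\log K\log R\le m$. Let $\varepsilon\le1/32$ and $\delta\le1/16$. Over softmax samplers with $K$ candidates per step, the sample complexity of non-decreasing schedules in $[1,R]$ is of exact order*

$$\frac{(m\log^2K\,\log^2R)^{1/3}+\log(1/\delta)}{\varepsilon^2}.$$

For noisy gradient descent with decreasing step sizes in $[0,\gamma_0]$, put $V=G\gamma_0/\sigma$ and suppose $1\le V\le m$. Then $O((mV^2)^{1/3}/\varepsilon^2)$ tasks suffice at constant confidence. No convexity or smoothness is required, and the dimension does not appear.

For the model of [4], energies are integers in $[1,e_{\max}]$. Clipping $\beta$ to $[\varepsilon/(me_{\max}),\log(m/\varepsilon)]$ changes each acceptance probability by at most $\varepsilon/m$, and hence changes $F_I$ by at most $\varepsilon$. After clipping, $V=O(\log(me_{\max}/\varepsilon))$. Theorem 4 then gives $\tilde O(m^{1/3}/\varepsilon^2)$, which meets their lower bound.

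## 5 Geometric Analysis

Theorem 4 has no logarithmic loss because paths of bounded variation can be covered efficiently by boxes. The proof adapts the dyadic partitions of Birman and Solomyak [3].

**Lemma 7 (Box Covering).** *Let $V\ge1$ and $D=(\max\{m,V\}V^2)^{1/3}$. Then $\Theta_V$ is covered by $e^{CkD}$ boxes as in Theorem 2(ii), with $r^2=2D$.*

The relevant radius $r\asymp\sqrt D$ grows with $m$, so two schedules in the same box may produce nearly singular runs. Discretization, in contrast, requires a radius of order one. If $\log N(\Theta,r)\asymp(\sqrt m/r)^{1/s}$ for $1\le r\le c\sqrt m$, the entropy at unit scale has order $m^{1/(2s)}$, whereas $\mathsf C(\Theta)$ has order $m^{1/(2s+1)}$ for fixed $s$. The next result shows that this gain needs the step-by-step structure.

**Proposition 8 (Limits of the Characterization).**

*(a) The factor $k+\log2m$ in Theorem 3 cannot be replaced by one of smaller order.*

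*(b) Suppose the losses $F_I$ may be arbitrary $1$-Lipschitz functions from $(\Theta,\|\cdot\|)$ to $[0,1]$. If $\Theta$ contains $2^d$ schedules at mutual distance at least $1$, then $cd/\varepsilon^2$ instances are necessary for $\varepsilon\le1/32$ and $\delta\le1/16$.*

## 6 Conclusion and Future Work

The worst-case cost of learning a schedule for a noisy algorithm is the free energy (3) of the schedule class, up to a factor $k+\log 2m$. This holds for both random and adversarial instances. For bounded variation and for monotone softmax temperatures, we found the exact order.

The results count instances and do not bound the time needed to optimize over schedules. The lower bounds use losses that may inspect the whole run, so a particular objective can be easier. For InfoNCE we prove only upper bounds. It remains open whether Hellinger distance can replace $\chi^2$ in Assumption A.2, and whether a refinement of (3) gives the exact order for every class.

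## Appendix A Assumptions for the Learning Theorems

### A.1 List of Assumptions

**Assumption A.1 (Sequential Runs).** For each $t\le m$ and $a\in\mathcal A$, $Q_t(\cdot\mid x_{<t},a)$ is a Markov kernel from histories to a measurable space. The loss $g$ is measurable with values in $[0,1]$. When instances are random, $I\mapsto F_I(\theta)$ is measurable for every $\theta\in\mathcal A^m$.

**Assumption A.2 (Stable Steps).** Fix any $t$ and $x_{<t}$, and write $Q_a=Q_t(\cdot\mid x_{<t},a)$. For all $a,b\in\mathcal A$ with $|a-b|\le1$, we have $Q_b\ll Q_a$ and

$$\chi^2(Q_b\|Q_a)=\int\Big(\frac{dQ_b}{dQ_a}-1\Big)^2dQ_a\le|a-b|^2.$$

### A.2 Remarks on Validity of Assumptions

Stability is preserved by post-processing, such as projection. It is also preserved when a step first draws a mini-batch, a proposal or an initial state whose law does not depend on $a$. Deterministic algorithms generally fail the assumption.

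We use two consequences. Write $Q_aY=\int Y\,dQ_a$. By Cauchy–Schwarz, for bounded $Y$ and $|a-b|\le1$,

$$|Q_bY-Q_aY|\le|a-b|\sqrt{\mathrm{Var}_{Q_a}Y}. \tag{6}$$

Changing one coordinate at a time then gives

$$|F_I(\theta)-F_I(\theta')|\le\sum_t|\theta_t-\theta'_t|. \tag{7}$$

## Appendix B Proofs of Main Learning Results

A *$\rho$-net* of a set is a maximal subset whose pairwise distances exceed $\rho$. Every point of the set is within $\rho$ of the net. By comparing volumes, a ball of radius $r$ in $\mathbb R^k$ contains at most $(1+2r/\rho)^k$ net points.

### B.1 Proof of Proposition 1 (Sketching Implies Learning)

First suppose that $\Theta$ is finite.

**Part 1: Random instances.** We use the inequality $e^{x-x^2/2}\le1+x+x^2/2$, valid for all real $x$ [2]. To verify it, note that $\log(1+x+x^2/2)-x+x^2/2$ vanishes at $0$. Its derivative is $x(1+x/2+x^2/2)/(1+x+x^2/2)$, which has the sign of $x$.

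For a message $\zeta$, define

$$H(\zeta)=\sum_{i=1}^n\Big[\lambda\big(f_{I_i}(\zeta)-\mathbb E_If_I(\zeta)\big)-\frac{\lambda^2}2\big(f_{I_i}(\zeta)^2+\mathbb E_If_I(\zeta)^2\big)\Big].$$

The inequality above, the bound $1+y\le e^y$ and independence give $\mathbb Ee^{H(\zeta)}\le1$. By Markov's inequality, $\log\mathbb E_\pi e^H\le\log(2/\delta)$ with probability at least $1-\delta/2$.

The Gibbs variational principle [8] states that $\mathbb E_\nu H\le\mathrm{KL}(\nu\|\pi)+\log\mathbb E_\pi e^H$ for every $\nu$. Taking $\nu=\nu_\theta$ and using (4), we obtain for all $\theta$ simultaneously

$$n\lambda\big(L_n(\theta)-L(\theta)\big)-\frac{n\lambda^2}2\big(L_n(\theta)+L(\theta)\big)\le\Gamma+\log(2/\delta).$$

The same argument with $-\lambda$ proves (5). The choice $\lambda^2=(\Gamma+\log(2/\delta))/n$ gives $\sup_\theta|L_n-L|\le2\lambda$. An approximate minimizer of $L_n$ therefore attains the stated sample complexity.

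**Part 2: Adversarial instances.** Let $\mathcal K$ be the convex hull of the laws $\nu_\theta$, and write $f_i=f_{I_i}$. Let $\nu_i$ minimize

$$\Phi_i(\nu)=\lambda\sum_{j<i}\mathbb E_\nu f_j+\mathrm{KL}(\nu\|\pi)$$

over the compact set $\mathcal K$. The learner plays any $\mu_i$ with $\nu_i=\sum_\theta\mu_i(\theta)\nu_\theta$. By (4), its loss is $\mathbb E_{\nu_i}f_i$.

Up to an additive constant, $\Phi_i$ is the relative entropy with respect to a fixed law. The Pythagorean inequality for projections onto convex sets [7] therefore gives $\Phi_i(\nu)\ge\Phi_i(\nu_i)+\mathrm{KL}(\nu\|\nu_i)$ for $\nu\in\mathcal K$.

Put $x^2=\mathrm{KL}(\nu_{i+1}\|\nu_i)$ with $x\ge0$. The second moment of $f_i$ is at most $1$ under every law in $\mathcal K$. Hence

$$|\mathbb E_{\nu_{i+1}}f_i-\mathbb E_{\nu_i}f_i|\le\big\|f_i(\sqrt{\nu_{i+1}}+\sqrt{\nu_i})\big\|_2\,\big\|\sqrt{\nu_{i+1}}-\sqrt{\nu_i}\big\|_2\le2x.$$

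It follows that

$$\Phi_{i+1}(\nu_{i+1})-\Phi_i(\nu_i)\ge\lambda\mathbb E_{\nu_i}f_i+x^2-2\lambda x\ge\lambda\mathbb E_{\nu_i}f_i-\lambda^2.$$

Sum over $i$, and use $\Phi_1\ge0$ and $\Phi_{n+1}(\nu_{n+1})\le\lambda\sum_iF_{I_i}(\theta)+\Gamma$. The regret is at most $\Gamma/\lambda+n\lambda$, which equals $2\sqrt{n\Gamma}$ at $\lambda=\sqrt{\Gamma/n}$.

**Part 3: Infinite classes.** Apply Part 1 to increasing finite sets whose union is dense in $\Theta$. The corresponding events decrease, so (5) holds on the union with probability at least $1-\delta$. It extends to $\Theta$ by (7). For regret, apply Part 2 to a finite subset that approximates every schedule within $1/n$ in the distance of (7). ∎

### B.2 Proof of Theorem 2 (Universal Sketch)

Fix a finite subset of $\Theta$ and a finite cover. Replace $\mathcal A$ by the finite set of coordinates of these schedules and of the centers. We allow priors of total mass less than one, since normalizing them only decreases $\sum\nu\log(\nu/\pi)$.

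**Part 1: Encoding one coordinate.** Fix an anchor $b_0\in\mathcal A$ and a radius $0<\eta\le1/4$. Choose $i_*\ge1$ so that $\eta2^{-i_*}$ is less than every nonzero distance in $\mathcal A$. For $1\le i\le i_*$, fix an $\eta2^{-i}$-net of $\mathcal A$.

Given $a$ with $|a-b_0|\le\eta$, let $b_i$ be a nearest point to $a$ in the $i$-th net. Then $|b_i-a|\le\eta2^{-i}$ for $0\le i\le i_*$, and $b_{i_*}=a$.

Put $\alpha_i=9\eta^22^{-i}$, so that $\sum_{i\ge1}\alpha_i<1$. The *$(b_0,\eta)$-encoder* outputs $(i,b_{i-1},b_i)$ with probability $\alpha_i$ for $1\le i\le i_*$. Otherwise it outputs a blank. The message is decoded as a signed measure on $\mathcal A$:

$$w=\delta_{b_0}\ \text{ for a blank},\qquad w=\delta_{b_0}+\alpha_i^{-1}(\delta_{b_i}-\delta_{b_{i-1}})\ \text{ otherwise}.$$

This measure has total mass one, and $\mathbb Ew=\delta_a$ by telescoping.

All $b_i$ lie within $2\eta$ of $b_0$. As $a$ varies, there are therefore at most $M_i=4^{(i+3)k}$ messages of level $i$. Let the prior $\pi_{b_0,\eta}$ give each of them mass $\alpha_i/M_i$, and give the blank mass $1-\sum_{i\le i_*}\alpha_i$. The relative entropy of the message law is at most

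$$\sum_i\alpha_i\log M_i\le9\eta^2k\log4\sum_{i\ge1}(i+3)2^{-i}\le63k\eta^2. \tag{8}$$

**Part 2: One step contracts the second moment.** We claim that for every family $(Q_b)$ satisfying Assumption A.2 and every bounded $Y$,

$$\mathbb E\Big(\sum_bw(b)\,Q_bY\Big)^2\le Q_a(Y^2). \tag{9}$$

The sum has mean $Q_aY$. It equals $Q_{b_0}Y+U$, where $U=\alpha_i^{-1}(Q_{b_i}Y-Q_{b_{i-1}}Y)$ on a message of level $i$, and $U=0$ on a blank.

Let $v=\mathrm{Var}_{Q_a}Y$. Comparing both terms with $Q_aY$ by (6) gives

$$|Q_{b_i}Y-Q_{b_{i-1}}Y|\le3\eta2^{-i}\sqrt v.$$

Hence

$$\mathrm{Var}\,U\le\mathbb EU^2\le\sum_{i\ge1}\frac{9\eta^24^{-i}v}{9\eta^22^{-i}}=v.$$

The left side of (9) is thus at most $(Q_aY)^2+v=Q_a(Y^2)$.

**Part 3: Composing the steps.** Encode the coordinates $\theta_t$ independently, each with any encoder of Part 1 that applies to it. Let $w_t$ be the decoded measures, and set

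$$f_I=\sum_{\theta'\in\mathcal A^m}F_I(\theta')\prod_{t=1}^mw_t(\theta'_t).$$

This is measurable in $I$. Independence gives $\mathbb Ef_I=F_I(\theta)$.

For the second moment, define $Y_m=g$ and

$$Y_{t-1}(x_{<t})=\sum_bw_t(b)\int Y_t(x_{<t},x_t)\,Q_t(dx_t\mid x_{<t},b).$$

Then $Y_0=f_I$. Each $Y_t$ is bounded and depends on the messages only through $w_{t+1},\dots,w_m$. Condition on these measures and apply (9) at each fixed history:

$$\mathbb E_{w_t}Y_{t-1}(x_{<t})^2\le\int Y_t(x_{<t},x_t)^2\,Q_t(dx_t\mid x_{<t},\theta_t).$$

Let $X$ be a run under $\theta$, independent of the messages. Integrating gives $\mathbb EY_{t-1}(X_{<t})^2\le\mathbb EY_t(X_{\le t})^2$. Therefore

$$\mathbb Ef_I^2\le\mathbb Eg(X)^2\le F_I(\theta),$$

and (4) holds.

**Part 4: Boxes.** Send the index of a box containing $\theta$, with the uniform prior. Encode $\theta_t$ with the $(\bar\theta_t,\eta_t)$-encoder, using the product prior. Relative entropy adds over independent coordinates, so (8) proves (ii).

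**Part 5: Balls.** Send the index of a center $\bar\theta$ with $\|\theta-\bar\theta\|\le r$, at cost $\log N(\Theta,r)$. Fix $t$, and write $b=\bar\theta_t$ and $u=|\theta_t-b|$. The decoder does not know $u$.

Let $\mathcal H$ be the set of powers of two in $(1/(8\sqrt m),1/4]$. It has at most $2m$ elements, and its least element is at most $1/(4\sqrt m)$. The prior gives mass $1-1/(2m)$ to a common blank, and at most $1/(4m)$ to each of the following two kinds of message.

*Near case, $u\le1/4$.* Take the least $\eta\in\mathcal H$ with $\eta\ge u$, so that $\eta^2\le4u^2+1/m$. Run the $(b,\eta)$-encoder, and attach $\eta$ to its output unless the output is blank. A blank decodes to $\delta_b$ for every $\eta$, so decoding is unambiguous.

Give each tagged message of level $i$ prior mass $2^{-i}/(8m^2M_i)$. Since $\alpha_i\le2^{-i}$, the relative entropy is at most

$$-\log\Big(1-\frac1{2m}\Big)+\sum_i\alpha_i\log(8m^2M_i)\le\frac1m+9\eta^2\log(8m^2)+63k\eta^2.$$

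*Far case, $u>1/4$.* Send a nearest point $b'$ to $\theta_t$ in a fixed $1/4$-net of $\mathcal A$, followed by the output of the $(b',1/4)$-encoder. Put $j=\lfloor|b'-b|\rfloor+1$, so that $j\le6u$. At most $(9j)^k$ net points have a given value of $j$.

We may therefore use the prior mass $(4m)^{-1}2^{-j}(9j)^{-k}\,\pi_{b',1/4}(\cdot)$. By (8), the relative entropy is at most

$$\log(4m)+j\log2+k\log(9j)+4k.$$

In both cases the cost is at most $C(k+\log2m)(u^2+1/m)$, and Part 3 applies. Summing over $t$ and using $r\ge1$ proves (i). ∎

### B.3 Proof of Theorem 3 (Characterization)

The upper bounds follow from Proposition 1 and Theorem 2(i). For the lower bounds we use Assouad's method and two-point testing [9].

Say that a family of instances *reads $d$ bits* from $\Theta$ if it contains pairs $I_j^+,I_j^-$, $j\le d$, with two properties:

- $F_{I_j^+}+F_{I_j^-}\equiv1$.
- For each $\omega\in\{\pm1\}^d$, some $\theta^\omega\in\Theta$ has loss at most $1/4$ on every $I_j^{\omega_j}$.

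It suffices to give, for each $j$, a run that guesses $\omega_j$ with error at most $1/4$ under every $\theta^\omega$. The instance $I_j^y$ then charges loss one when the guess differs from $y$.

**Lemma 9 (Lower Bound from Readable Bits).** *Suppose a family reads $d\ge1$ bits. For $\varepsilon\le1/32$ and $\delta\le1/16$, its sample complexity is at least $c(d+\log(1/\delta))/\varepsilon^2$. For $n\ge d$, its regret is at least $c\sqrt{nd}$.*

*Proof.* Write $F_{I_j^\pm}=1/2\pm W_j$. Then $|W_j|\le1/2$ and $\omega_jW_j(\theta^\omega)\le-1/4$. Put $\rho=16\varepsilon\le1/2$. Draw $j$ uniformly, then draw $I_j^y$ with probability $(1+\rho y\omega_j)/2$. The risk is

$$L_\omega(\theta)=\frac12+\frac\rho d\sum_j\omega_jW_j(\theta),\qquad \inf_\Theta L_\omega\le\frac12-\frac\rho4.$$

Two sample laws whose sign vectors differ in one coordinate have relative entropy at most $4n\rho^2/d$. If $n\le d/(32\rho^2)$, Pinsker's inequality bounds their total variation distance by $1/4$. For uniform $\omega$, every learner then has $\mathbb E[\omega_jW_j(\hat\theta)]\ge-1/8$.

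The variable $L_\omega(\hat\theta)-1/2+\rho/4$ thus has mean at least $\rho/8$, and it never exceeds $3\rho/4$. It exceeds $\rho/16=\varepsilon$ with probability at least $1/12>\delta$. So the learner fails for some $\omega$.

For the dependence on $\delta$, use only $j=1$. An $\varepsilon$-optimal schedule has $\omega_1W_1<0$ and so identifies $\omega_1$. The Bretagnolle–Huber inequality says that the two errors of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence $2\delta\ge\frac12e^{-4n\rho^2}$, and $n\ge c\log(1/\delta)/\varepsilon^2$.

For regret, cycle through the indices $j$ with independent uniform signs $y$. The learner's expected loss is $n/2$. Let $S_j$ be the sum of the signs shown with index $j$, and choose $\omega_j$ with $\omega_jS_j=|S_j|$. Then $\theta^\omega$ loses at most $n/2-\frac14\sum_j|S_j|$. Khintchine's inequality gives $\mathbb E|S_j|\ge c\sqrt{n/d}$. ∎

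Now take $r^2=\mathsf C/2$. By (3), $\log N(\Theta,r)\ge\mathsf C/2$. An $r$-net of $\Theta$ is a cover, so it has at least $e^{\mathsf C/2}$ points. Let $d=\lfloor\mathsf C/100\rfloor$, and label $2^d$ of these points as $\theta^\omega$.

Consider the run with independent steps $X_t\sim\mathcal N(\theta_t,2\,\mathrm{Id}_k)$. It is stable, since its $\chi^2$-divergence at distance $u\le1$ is $e^{u^2/2}-1\le u^2$. Guess $\omega$ by the nearest labelled point to $X$. The error probability is at most

$$2^de^{-r^2/16}\le\exp\big(\mathsf C(\log2)/100-\mathsf C/32\big)<1/4.$$

This run reads $d$ bits, and Lemma 9 completes the proof. ∎

### B.4 Proof of Theorem 4 (Bounded Variation)

The sketch cost follows from Lemma 7 and Theorem 2(ii). Proposition 1 then gives the upper bounds.

For the lower bounds, put $D=(mV^2)^{1/3}$, which lies in $[10,m]$. Let

$$B=\lfloor D/10\rfloor,\qquad \ell=\lfloor m/B\rfloor\ge\frac m{2B},\qquad \rho=\frac V{2B}.$$

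By comparing volumes, a $\rho/2$-net of the ball of radius $\rho$ about the origin has at least $2^k$ points. Label $2^k$ of them by $\{\pm1\}^k$.

Consider schedules that equal one labelled point on each of $B$ consecutive blocks of length $\ell$, and stay constant afterwards. They belong to $\Theta_V$ and carry $kB$ bits.

For $i\le k$, let $\varphi_i(a)$ be the distance from $a$ to the labelled points whose $i$-th bit is $-1$. This function is $1$-Lipschitz, so the run $X_t\sim\mathcal N(\varphi_i(\theta_t),2)$ is stable. On a given block, its mean is $0$ if the bit is $-1$, and exceeds $\rho/2$ otherwise. Thresholding the block average at $\rho/4$ errs with probability at most

$$e^{-\ell\rho^2/64}\le e^{-D^3/(512B^3)}<1/4.$$

Lemma 9 applies with $d=kB$. ∎

## Appendix C Proofs of Supporting Results

### C.1 Proof of Proposition 5 (Stable Algorithms)

Let $u\le1$ be the distance between two values in the stated coordinate. It suffices to show $\log(1+\chi^2)\le u^2/2$. For inverse temperatures $\beta$ and $\beta'$, write $\Delta=|\log(\beta'/\beta)|$ and $\tau=\beta'/\beta-1$. In (a), (c) and (d) we have $\Delta\le1/8$, and hence $|\tau|\le2\Delta\le1/4$.

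**(a)** Let $A(\beta)=\log\sum_je^{\beta s_j}$. Then

$$\beta^2A''(\beta)=\beta^2\,\mathrm{Var}_{p_\beta}(s)=\mathrm{Var}_{p_\beta}(\log p_\beta).$$

Under $p_\beta$, the nonnegative variable $\log(1/p_\beta)$ exceeds $\log K+y$ with probability at most $e^{-y}$. Its second moment is therefore at most $(\log K+2)^2$. For some $\tilde\beta\ge\beta/2$ between $\beta$ and $2\beta'-\beta$,

$$\log\big(1+\chi^2(p_{\beta'}\|p_\beta)\big)=A(2\beta'-\beta)-2A(\beta')+A(\beta)=(\beta'-\beta)^2A''(\tilde\beta).$$

This is at most $16\Delta^2(\log K+2)^2\le u^2/2$.

**(b)** For Gaussian laws on $\mathbb R^p$ with $\kappa=\sigma'^2/\sigma^2-1\in(-1,1)$, direct integration gives

$$1+\chi^2\big(\mathcal N(\mu',\sigma'^2\mathrm{Id})\,\|\,\mathcal N(\mu,\sigma^2\mathrm{Id})\big)=(1-\kappa^2)^{-p/2}\exp\frac{|\mu'-\mu|^2}{\sigma^2(1-\kappa)}. \tag{10}$$

Condition on the stochastic gradient. Then $\kappa=0$ and $|\mu'-\mu|^2/\sigma^2\le u^2/2$.

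**(c)** The InfoNCE loss is an average of terms $\log\sum_je^{\beta s_j(Z)}-\beta s_+(Z)$, where $s_+$ is the similarity of the positive pair. The gradient of such a term is $\beta(\mathbb E_{p_\beta}\nabla s-\nabla s_+)$. Its derivative in $\beta$ is

$$\mathbb E_{p_\beta}\nabla s-\nabla s_++\mathbb E_{p_\beta}\big[(\log p_\beta)(\nabla s-\mathbb E_{p_\beta}\nabla s)\big].$$

The entropy of $p_\beta$ is at most $\log K$, so this vector has norm at most $2G\log(eK)$.

Before projection, (2) is Gaussian with $\sigma^2=2h/\beta$. Since $|\beta'-\beta|\le R\Delta$,

$$\frac{|\mu'-\mu|}{\sigma}\le\sqrt{2h}\,GR^{3/2}\log(eK)\,\Delta,\qquad|\kappa|\le2\Delta.$$

By (10), $\log(1+\chi^2)\le p\kappa^2+2|\mu'-\mu|^2/\sigma^2$. This is at most $u^2/2$ when $C$ is large enough.

**(d)** A Metropolis step accepts when the energy increase is at most an exponential variable of rate $\beta$. The $\chi^2$-divergence of rate $\beta'$ from rate $\beta$ is $\tau^2/(1+2\tau)\le8\Delta^2\le u^2/2$. Post-processing gives the claim. ∎

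### C.2 Proof of Corollary 6 (Softmax Temperature Schedules)

Put $V=\log K\log R$. In the coordinate of Proposition 5(a), the schedules lie in $\Theta_{CV}$. Theorem 4 and Proposition 1 give the upper bound.

For the lower bound, let

$$D=(mV^2)^{1/3},\qquad B=\lfloor D/800\rfloor\ge1,\qquad \Delta=\frac{\log R}D.$$

Use $B$ blocks of length $\ell=\lfloor m/B\rfloor\ge400D^2/V^2$. On block $j$, let $\beta$ equal $e^{(j-1)\Delta}$ or $e^{j\Delta}$ according to $\omega_j$. Keep $\beta$ constant after the last block. These schedules are non-decreasing and lie in $[1,R]$.

In run $j$, give one candidate the score $e^{-(j-1)\Delta}\log K$, and give the others score zero. At the smaller value of $\beta$, its log-odds equal $\log(K/(K-1))\in(0,\log2]$. At the larger value, they increase by at least $\Delta\log K=V/D$, and $V/D\le1$.

The logistic function has slope at least $1/10$ on $[0,2]$. The two selection probabilities therefore differ by at least $V/(10D)$. By Hoeffding's inequality, the frequency of this candidate on block $j$ determines $\omega_j$ with error at most

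$$\exp\big(-\ell V^2/(200D^2)\big)\le e^{-2}<1/4.$$

Lemma 9 applies with $d=B$. ∎

### C.3 Proof of Lemma 7 (Box Covering)

**Part 1: The box of a schedule.** Let $\ell$ be the power of two with $\ell\le(\max\{m,V\}/V)^{2/3}<2\ell$. Then $V\sqrt\ell\le D$ and $\lceil m/\ell\rceil\le3D$.

Given $\theta\in\Theta_V$, repeat its last value until its length is a multiple of $\ell$. Cut it into blocks of length $\ell$. Recursively halve any block $J$ whose internal variation exceeds $1/(8\sqrt{|J|})$. Singletons have no internal variation, so the process stops.

Blocks of a given size $s$ are disjoint, so at most $8V\sqrt s$ of them are halved. Summing over powers of two $s\le\ell$ bounds the number of halvings by $28D$. The final partition $J_1,\dots,J_q$, listed in time order, thus has $q\le31D$.

Fix a $\rho$-net of $\mathcal A$, where $\rho=1/(8\sqrt\ell)$. Let $b_i$ be a net point within $\rho$ of the first value of $\theta$ on $J_i$. For $t\in J_i$, set

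$$\bar\theta_t=b_i,\qquad\eta_t=\frac1{4\sqrt{|J_i|}}.$$

Then $|\theta_t-\bar\theta_t|\le\eta_t\le1/4$ and $\sum_t\eta_t^2\le q/16\le2D$.

**Part 2: Counting the boxes.** A depth-first traversal describes the partition with one bit per block visited. This takes at most $59D$ bits, so there are at most $2^{60D}$ partitions.

Put $b_0=0$ and $n_i=\lfloor|b_i-b_{i-1}|/\rho\rfloor+1$. The variation bound gives

$$\sum_in_i\le V/\rho+3q\le101D.$$

There are at most $2^{101D}$ sequences of positive integers with such a sum. Given $b_{i-1}$ and $n_i$, there are at most $(1+2n_i)^k\le3^{kn_i}$ choices of $b_i$. The number of boxes is at most $2^{161D}3^{101kD}$. ∎

### C.4 Proof of Proposition 8 (Limits of the Characterization)

**(a)** If distinct points of $\mathcal A$ are more than $1$ apart, Assumption A.2 imposes no restriction. The run $X_t=\theta_t$ then reads $\lfloor\log_2|\Theta|\rfloor$ bits.

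First let $\mathcal A=\{0,a\}$ with $|a|=2$, and let $\Theta$ consist of the schedules with at most one nonzero coordinate. Then $\mathsf C(\Theta)\le4$ and $|\Theta|=m+1$.

Next let $\mathcal A$ consist of $2^k$ points of a $1$-net of a ball of radius $2$. Let only the first coordinate of the schedule vary. Then $\mathsf C(\Theta)\le16$ and $|\Theta|=2^k$.

By Lemma 9, one of these two classes needs $c(k+\log2m)/\varepsilon^2$ instances, although its free energy is bounded.

**(b)** Label the schedules $\theta^\omega$. Let $F_{I_j^+}(\theta)$ be the minimum of $1$ and the distance from $\theta$ to $\{\theta^\omega:\omega_j=1\}$. Let $F_{I_j^-}=1-F_{I_j^+}$. These functions are $1$-Lipschitz and read $d$ bits. The proof of Lemma 9 uses nothing else about them. ∎
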